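# The Optimal Projection Dimension for Point-to-Subspace Query in $\ell^1$, With or Without Knowledge of the Database

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ subspaces of dimension at most $r$ and a query point, we wish to find the subspace nearest in $\ell^1$ after a linear projection to $\mathbb R^d$. Suppose all other subspaces are farther by a factor $\eta>1$, and put $\beta=\eta/(\eta-1)$. Sun, Zhang and Wright showed that a Cauchy projection with $O((r\log n)^{\beta'})$ rows succeeds with constant probability for every $\beta'>\beta$, and asked whether $\eta$ must appear in the exponent. We show that the optimal dimension is $\Theta((r+\log n)^\beta)$. Cauchy projections attain it, and no oblivious linear map into any normed space does better. The obstruction persists without obliviousness. Once $\log n$ exceeds a constant multiple of $\log^2 r$, a single database forces the same dimension on every linear map into $\ell^1$, including maps trained on the database and its queries. If the target norm is trained as well, $(\log n)^{\beta-o(1)}$ dimensions are still necessary.

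**Key words.** nearest subspace search, $\ell^1$ dimension reduction, Cauchy projection, data-dependent embeddings

## 1. Introduction

In subspace-based recognition, each object is represented by a low-dimensional subspace of an image space $\mathbb R^D$, and a test image is assigned to the closest one. The $\ell^1$ distance makes this rule robust to occlusion, at the cost of one large linear program per object. Sun, Zhang and Wright [18] proposed solving these programs after a random linear projection. The cost of their method depends on the answer to the following question.

**Problem 1.1.** How many rows must a linear projection have if it is to preserve the nearest of $n$ subspaces of dimension at most $r$, when every competitor is at least $\eta$ times farther from the query?

Throughout, we write
$$K=r+\log n,\qquad \beta=\frac{\eta}{\eta-1}.$$
The main theorem of [18] gives $O((r\log n)^{\beta'})$ rows for any $\beta'>\beta$. The lower bound proved there is at most linear in $r$ and $\log n$, and closing the gap was left open.

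**This paper.** We determine the answer up to a constant factor. The upper bound replaces the product $r\log n$ by the sum $K$, reaches the exponent $\beta$, and has no further logarithmic factors.

In recognition the database is available in advance, so one might hope to do better by learning the projection from it. A lower bound for oblivious maps cannot exclude this. We therefore also construct fixed databases on which every projection of substantially smaller dimension fails for most queries.

**Relationship to existing work.** For points, Indyk [6] gave a one-sided Cauchy embedding of dimension $(\log n)^{O(1/(\eta-1))}$ for $\eta$ near one. Later work on nearest-neighbor-preserving embeddings includes [7, 4]. Cauchy embeddings of subspaces are due to Sohler and Woodruff [17].

For a single $\ell^1$ regression, Munteanu, Omlor and Woodruff [14] obtained dilation $1+1/c$ with $O(r^{1+c}\log^{3+5c}D)$ rows for $0<c\le1$. They also obtained dilation $1+\varepsilon$ with $(r\log D/\varepsilon)^{O(1/\varepsilon)}$ rows. The exponent $\beta$ thus already appears in their upper bounds, with factors depending on $D$.

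The lower bounds of [2, 3] concern embeddings that preserve all pairwise distances. Those of [20, 12] concern oblivious embeddings of whole subspaces or matrices. They do not settle Problem 1.1, where only one distance must avoid expansion. Median estimators [6] and methods that adapt their objective to the sketched query [13] achieve polynomial dependence on $1/(\eta-1)$. These do not measure distance in a norm fixed before the query arrives, so they lie outside our model.

We borrow several techniques:

- The upper bound uses PAC-Bayesian smoothing [1, 15].
- Cauchy vectors were used as hard inputs in [12]. We analyze them through the LePage series [10, Chapter 5].
- Our change of density extends that of Lewis [11].
- Turning a hard distribution into one hard data set by sampling follows Larsen and Nelson [8].
- The sparsification in Appendix H is a form of Maurey's empirical method [16].

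**Notation.** Logarithms are natural, $r\ge1$ and $n\ge2$. A *database* consists of $n$ linear subspaces $\mathcal S_i$ of dimension at most $r$.

For a seminorm $N$, put $d_N(q,\mathcal S)=\min_{v\in\mathcal S}N(q-v)$ and $\sigma(N)=\sum_iN(e_i)$. The *rank* of $N$ is the codimension of its kernel. The seminorms of rank at most $d$ are exactly the functions $\|Px\|$, with $P\in\mathbb R^{d\times D}$ and $\|\cdot\|$ any norm on $\mathbb R^d$.

A query $q$ has *gap $\eta$* if some index $\star$ satisfies $\eta\,d_{\ell^1}(q,\mathcal S_\star)\le d_{\ell^1}(q,\mathcal S_i)\ne0$ for all $i\ne\star$. We say that $N$ *succeeds* on $q$ if $\star$ is the unique minimizer of $d_N(q,\mathcal S_i)$. A matrix $P$ succeeds if the seminorm $\|P\cdot\|_1$ does.

## 2. The Algorithm and Main Results

We analyze one round of the algorithm of [18], unchanged.

> **Preprocessing.** Draw $P\in\mathbb R^{d\times D}$ with iid standard Cauchy entries. Store $P\mathcal S_1,\dots,P\mathcal S_n$.
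>
> **Query.** Return the index minimizing $d_{\ell^1}(Pq,P\mathcal S_i)$.

**Theorem 2.1.** There is a numerical constant $C$ with the following property. Fix a database, a query with gap $\eta>1$, and $\delta\in(0,1)$. If
$$d\ge\big(e^{C/\delta}(r+\log n)\big)^{\eta/(\eta-1)},$$
then the Cauchy matrix $P$ succeeds with probability at least $1-\delta$.

At $\eta=2$, for example, the dimension drops from $(r\log n)^{2+o(1)}$ to $O((r+\log n)^2)$. The next theorem shows that only the constant in the base can be improved.

**Theorem 2.2.** For every $\gamma\in(0,1)$ there is $C_\gamma$ with the following property. Suppose $K\ge C_\gamma^{\eta}\beta^9$, and put $d_0=(K/C_\gamma)^\beta$. Then, in a suitable ambient dimension:

(a) For every distribution on seminorms of rank at most $d_0$, some database and some query with gap $\eta$ have success probability less than $\gamma$.

(b) If also $\log n\ge C_\gamma\beta\log^2K$, there are one database and one finite list of queries with gap $\eta$ such that *every* matrix with at most $d_0$ rows succeeds on less than a $\gamma$ fraction of the queries.

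For fixed $\eta$ and $\gamma$, bounded values of $K$ are absorbed in the constant. The optimal oblivious dimension is therefore $\Theta((r+\log n)^\beta)$ for all $r$ and $n$. By (b), training the projection does not help in the worst case when $\log n\gtrsim\log^2r$.

Finally, we allow the target norm to be trained too, with no limit on its complexity.

**Theorem 2.3.** Fix $\eta>1$, $\gamma\in(0,1)$ and $\beta'<\beta$. For all large $n$ there are a database of $n$ lines and a distribution on queries with gap $\eta$ such that *every* seminorm of rank at most $(\log n)^{\beta'}$ succeeds with probability less than $\gamma$.

**Remark 2.4.** The $r$ term in Theorem 2.2 is proved using subspaces of unequal dimensions. The $\log n$ term in Theorem 2.2(a), and Theorem 2.3, also hold when all subspaces have dimension exactly $r$, as in [18]. To see this, add the same $r-1$ new coordinate directions to each line of a hard database. The $\ell^1$ distances do not change, and any seminorm is replaced by a quotient seminorm of no larger rank. Hence $\eta$ must appear in the exponent, which answers the question in [18].

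We do not determine the optimal dimension for trained maps when $\log n\ll\log^2r$. Nor do we know whether the loss in the exponent of Theorem 2.3 can be removed.

## 3. A Sketch of the Analysis

This section states the main estimates. Complete proofs are in the appendices.

### 3.1. Bounded expansion for the good subspace

An additive constant next to $\log d$ costs only a constant factor in the dimension. We therefore estimate projected lengths to that accuracy.

**Lemma 3.1.** Let $P\in\mathbb R^{d\times D}$ be iid Cauchy, $w$ fixed and $\delta\in(0,1)$. With probability at least $1-\delta$,
$$\|Pw\|_1\le\tfrac2\pi d\,(\log d+6/\delta)\,\|w\|_1 .$$

### 3.2. Bounded contraction for the bad subspaces

The product $r\log n$ in [18] comes from a net fine enough to offset a heavy-tailed Lipschitz constant on all $n$ subspaces. We average over small perturbations instead, with a different radius for each magnitude of the projected coordinates.

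**Lemma 3.2.** Let $P\in\mathbb R^{d\times D}$ be iid Cauchy, $V$ a subspace of dimension $k\ge1$, $\lambda\ge0$ and $L=k+\lambda$. With probability at least $1-e^{-\lambda}$, every $w\in V$ with $\|w\|_1=1$ satisfies
$$\|Pw\|_1\ge\sum_{j=1}^d\min\{|(Pw)_j|,\,d/L\}\ge\tfrac2\pi d\,\big(\log(d/L)-C_0\big),$$
where $C_0$ is a numerical constant.

The good distance is thus scaled by about $d\log d$, and the bad distances by at least about $d\log(d/K)$. Solving $\eta\log(d/K)=\log d$ gives $d=K^\beta$.

### 3.3. The same loss for every projection

The ratio $\log(d/K)/\log d$ is forced by dimension alone.

**Proposition 3.3.** For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ with the following property. Let $m$ be a perfect square with $C_\varepsilon\le m\le d$, and let $N$ be a seminorm of rank at most $d$ on $\mathbb R^D$. Let $Z^0,\dots,Z^{4m}$ be independent vectors whose entries are iid centered Cauchy variables of a common scale. With probability at least $1-\varepsilon$, some $T\subset\{1,\dots,4m\}$ with $|T|=m$ satisfies
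$$N\Big(\frac1m\sum_{l\in T}Z^l\Big)\le\Big(\frac{\log(d/m)+C_\varepsilon}{\log d}+\frac{C_\varepsilon\log d}{m^{1/4}}\Big)N(Z^0).$$

Informally, a Cauchy vector is a sum of jumps of sizes $1,\frac12,\frac13,\dots$. In dimension $d$, the jumps after the $d$-th largely cancel. A suitable choice of $T$ removes the first $m$ jumps. By convexity, these contribute at least as much per unit mass as the later ones.

This gives Theorem 2.2(a). For part (b) we put many independent instances in one database, so that the $dD$ entries of a matrix cannot fit most of them.

An arbitrary norm has too many parameters for that argument. In Theorem 2.3 the query itself is therefore random. The database contains points that cancel the large jumps of the query and replace them by many smaller jumps. The large jumps are distributed as an unbiased sparsification of the smaller ones, so Jensen's inequality shows that the exchange lowers every seminorm of small rank.

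## Appendix A. Notation and Preliminaries

If $p$ is an iid standard Cauchy vector, then $|\langle p,w\rangle|$ has the law of $\|w\|_1\Phi$, where
$$\frac2\pi\Big(\frac1t-\frac1{3t^3}\Big)\le\mathbb P[\Phi>t]=\frac2\pi\arctan\frac1t\le\frac2{\pi t}.\tag{A.1}$$

**The LePage series.** For each $i\le D$, take an independent Poisson process on $\mathbb R\setminus\{0\}$ with intensity $dx/(2x^2)$. Let $Z_i$ be the sum of its points in order of decreasing magnitude. Its characteristic function is $e^{-\pi|s|/2}$, so $Z$ is $\pi/2$ times an iid standard Cauchy vector.

Given a positive probability vector $\omega$, assign to a point $x$ of the $i$-th process the *level* $1/(\omega_i|x|)$. The levels $\Gamma_1<\Gamma_2<\cdots$ form a unit-rate Poisson process, and
$$Z=\sum_j\theta_j/\Gamma_j .$$
The marks $\theta_j$ are independent of the levels. They are iid copies of a vector $\theta$ that equals $\pm e_i/\omega_i$ with probability $\omega_i/2$ for each sign. We write $Z_{(a,b]}$ and $Z_{>a}$ for the sums over the indicated levels. For $a>0$ these sums are symmetric and square integrable.

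We use two facts about a Poisson process $\Pi$ with intensity $\nu$ [9, Theorems 4.1 and 18.7]:

- *Mecke's formula:* $\mathbb E\sum_{z\in\Pi}f(z,\Pi\setminus\{z\})=\int\mathbb Ef(z,\Pi)\,\nu(dz)$ for nonnegative or integrable $f$.
- *The Poincaré inequality:* $\operatorname{Var}f(\Pi)\le\int\mathbb E\,(f(\Pi\cup\{z\})-f(\Pi))^2\,\nu(dz)$ for square-integrable $f$.

We also use repeatedly that adding an independent centered vector cannot decrease the expectation of a convex function.

**Lemma A.1.** Let $N$ have rank at most $d$, and put $\sigma=\sigma(N)$. Then
$$\mathbb P[N(Z)<\varepsilon\sigma/4]\le\varepsilon.\tag{A.2}$$
If $\omega$ is such that $N(\theta)\le3\sigma$ always, then for all $x$ and all $t>0$,
$$\operatorname{Var}N(x+Z_{>t})\le9\sigma^2/t,\qquad\mathbb EN(Z_{>t})\le3\sigma\sqrt{d/t}.\tag{A.3}$$

*Proof.* For (A.2), assume $\sigma>0$, discard the coordinates with $N(e_i)=0$, and take $\omega_i=N(e_i)/\sigma$. Then $N(\theta)=\sigma$. Condition on everything except $\Gamma_1$. It is then uniform on $(0,\Gamma_2)$, so $1/\Gamma_1$ has density at most $\Gamma_2$. The event in (A.2) confines $1/\Gamma_1$ to an interval of length at most $\varepsilon/2$, and $\mathbb E\Gamma_2=2$.

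The variance bound follows from the Poincaré inequality, since a point at level $t'$ changes the seminorm by at most $3\sigma/t'$. Finally, John's theorem gives a quadratic form $Q$ with $N^2\le Q\le dN^2$, and
$$\mathbb EQ(Z_{>t})=\mathbb EQ(\theta)/t\le9d\sigma^2/t.\qquad\square$$

## Appendix B. Proof of Lemma 3.1

We bound a sum of $d$ independent copies of $\Phi$. Put $B=2d/\delta$. By (A.1), some copy exceeds $B$ with probability at most $\delta/\pi$. Also
$$\mathbb E\min(\Phi,B)\le1+\tfrac2\pi\log B,\qquad\mathbb E\min(\Phi,B)^2\le4B/\pi.$$
By Chebyshev's inequality, the truncated sum exceeds its mean by more than $4d/(\sqrt\pi\,\delta)$ with probability at most $\delta/2$. Outside these two events, the sum is at most
$$\tfrac2\pi d\big(\log d+\tfrac\pi2+\log\tfrac2\delta+\tfrac{2\sqrt\pi}\delta\big)\le\tfrac2\pi d\,(\log d+6/\delta).\qquad\square$$

## Appendix C. Proof of Lemma 3.2

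**One scale.** Fix $t\ge1$, $\epsilon\in(0,1)$ and $u>0$. Define
$$\phi_t(y)=\frac1t\int_t^{2t}\mathbf 1_{|y|>\tau}\,d\tau,\qquad\psi(y)=\frac1t\int_t^{2t}\mathbf 1_{|y|>\tau+\epsilon t}\,d\tau .$$
Both functions take values in $[0,1]$, and
$$\phi_t(y)\ge\psi(y+y')-\mathbf 1_{|y'|>\epsilon t}.\tag{C.1}$$

Let $\mathcal B$ be the $\ell^1$ unit ball of $V$. Put $\mathcal A=\{z\in2\mathcal B:\|z\|_1\ge1-\epsilon^2\}$ and $\Psi(z)=\sum_j\psi((Pz)_j)$. For $z\in\mathcal A$ and $\tau\ge t$ we have $(\tau+\epsilon t)/\|z\|_1\le\tau/(1-\epsilon)$. Integrating (A.1) therefore gives
$$(1-\epsilon)\,\mathbb E\psi((Pz)_j)\ge p:=\frac2{\pi t}(\log2-2\epsilon-t^{-2}).$$
Since $e^{-\epsilon x}\le1-\epsilon(1-\epsilon)x$ on $[0,1]$, it follows that $\mathbb Ee^{-\epsilon\Psi(z)}\le e^{-\epsilon dp}$. By Fubini's theorem and Markov's inequality, with probability at least $1-e^{-u}$,
$$\int_{\mathcal A}e^{-\epsilon\Psi(z)}\,dz\le e^{u-\epsilon dp}\operatorname{vol}(2\mathcal B).$$

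Let $h$ be uniform on $\epsilon^2\mathcal B$. Every unit vector $w\in V$ has $w+\epsilon^2\mathcal B\subset\mathcal A$. Jensen's inequality then gives, for all such $w$ simultaneously,
$$\mathbb E_h\Psi(w+h)\ge dp-\epsilon^{-1}\big(u+k\log(2/\epsilon^2)\big).$$

Next, $R=\sum_j\mathbb P_h[|(Ph)_j|>\epsilon t]$ is a sum of independent variables in $[0,1]$, and $\mathbb ER\le2\epsilon d/(\pi t)$. Since $\mathbb Ee^R\le e^{2\mathbb ER}$, we have $R\le u+4\epsilon d/(\pi t)$ with probability at least $1-e^{-u}$.

Average (C.1) over $h$. With probability at least $1-2e^{-u}$, every unit vector $w\in V$ satisfies
$$t\sum_j\phi_t((Pw)_j)\ge\tfrac2\pi d\,(\log2-4\epsilon-t^{-2})-\frac t\epsilon\big(2u+k\log(2/\epsilon^2)\big).\tag{C.2}$$

**All scales.** We may assume $\ell_0=\lfloor\log_2(d/L)\rfloor\ge1$, since otherwise the claim is trivial. For $1\le\ell\le\ell_0$, apply (C.2) with
$$t_\ell=2^{-\ell}d/L,\qquad\epsilon_\ell=2^{-\ell/2},\qquad u_\ell=\lambda+\ell+1 .$$
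The failure probabilities sum to less than $e^{-\lambda}$. The last term in (C.2) is at most $3(\ell+1)2^{-\ell/2}d$, so these terms sum to $O(d)$. The sums $\sum\epsilon_\ell$ and $\sum t_\ell^{-2}$ are $O(1)$.

Finally, $\sum_\ell t_\ell\phi_{t_\ell}(y)\le\min\{|y|,d/L\}$ and $\ell_0\log2\ge\log(d/L)-\log2$. Summing (C.2) over $\ell$ proves the lemma. $\square$

## Appendix D. Summing up: Proof of Theorem 2.1

Apply Lemma 3.1, with $\delta/2$, to the difference between $q$ and its closest point in $\mathcal S_\star$. Apply Lemma 3.2, with $\lambda=\log(2n/\delta)$, to $\mathcal S_i+\operatorname{span}(q)$ for each $i\ne\star$. In each case $L\le3K/\delta$. With probability at least $1-\delta$,
$$d_{\ell^1}(Pq,P\mathcal S_\star)\le\tfrac2\pi d\,(\log d+12/\delta)\,d_{\ell^1}(q,\mathcal S_\star),$$
$$d_{\ell^1}(Pq,P\mathcal S_i)\ge\tfrac2\pi d\,\big(\log d-\log(3K/\delta)-C_0\big)\,d_{\ell^1}(q,\mathcal S_i)\qquad(i\ne\star).$$
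Hence $P$ succeeds provided
$$(\eta-1)\log d>\eta\big(\log(3K/\delta)+C_0\big)+12/\delta.$$
This holds when $\log d\ge\beta(\log K+C/\delta)$ for a large enough numerical $C$. $\square$

## Appendix E. Proof of Proposition 3.3

We prove the claim with failure probability $7\varepsilon$, which suffices. By homogeneity, we may take the $Z^l$ to be copies of $Z$.

Assume $N\ne0$ and discard the coordinates with $N(e_i)=0$. We work in the normed space $\mathbb R^D/\ker N$, identified with $\mathbb R^{d'}$ for some $d'\le d$. Write $\|\cdot\|$ for its norm and $a_i$ for the image of $e_i$, so that $\sigma=\sum\|a_i\|$.

**Step 1: a smooth surrogate.** Let $\Omega$ be the compact convex set of probability vectors with $\omega_i\ge\|a_i\|/(3\sigma)$. For $\omega\in\Omega$ we have $\|\theta\|\le3\sigma$. Put $J=dm$, and define
$$\Sigma=\mathbb E\theta\theta^{\mathsf T},\qquad G\sim\mathcal N(0,3\Sigma/d),\qquad F(x)=\mathbb E\|x+G\|,\qquad W=\sum_{\Gamma_j\le J}\frac{\theta_j}{\Gamma_j\vee m}.$$
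The function $F$ is smooth, even and convex. It satisfies $F\ge\|\cdot\|$, and its gradient has dual norm at most one. For each possible value $v$ of $\theta$, define
$$\varphi_v(y)=\mathbb EF(W+yv),\qquad g_v(t)=\varphi_v'\Big(\frac1{t\vee m}\Big),\qquad s_v=\varphi_v'(1/m).$$
Also put
$$s=\mathbb Es_\theta,\qquad I=\int_m^J\mathbb Eg_\theta(t)\,\frac{dt}t .$$

Let $(\cdot,\cdot)$ and $|\cdot|$ be the inner product and Euclidean norm for which $G$ is standard, and let $\chi$ be the density of $G$. The second distributional derivative of the convex function $x\mapsto\mathbb E\|W+x\|$ in the direction $v$ is a nonzero nonnegative measure $\mu_v$. Thus
$$e^{y^2|v|^2/2}\varphi_v''(y)=\int e^{y(v,z)}\chi(z)\,\mu_v(dz).\tag{E.1}$$
The right side is positive and convex in $y$, and the left side is even. Both are therefore nondecreasing for $y\ge0$. Since $\varphi_v''>0$ and $\varphi_v'(0)=0$, we also have $0<g_v(t)\le s_v=s_{-v}$.

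**Step 2: choosing the weights.** Write $v_i=a_i/\omega_i$. Consider the map that sends $\omega$ to the vector with entries
$$\frac13\Big(\frac{\|a_i\|}\sigma+\frac{\omega_i\,v_i^{\mathsf T}\Sigma^{-1}v_i}{d'}+\frac{\omega_is_{v_i}}s\Big).$$
Each of the three terms sums to one over $i$, so the map sends $\Omega$ to itself. It is continuous, because $\nabla F(x)$ is bounded and jointly continuous in $(\omega,x)$, and the law of $W$ is weakly continuous in $\omega$.

Brouwer's theorem gives a fixed point, which we use from now on. At this point $v^{\mathsf T}\Sigma^{-1}v\le3d$ and $s_v\le3s$ for every value $v$ of $\theta$. Hence
$$\|v\|\le3\sigma,\qquad|v|\le d,\qquad s_v\le3s.\tag{E.2}$$

**Step 3: small jumps contribute little.** By (E.1) and (E.2), $\varphi_v''(y)\le\sqrt e\,\varphi_v''(y')$ whenever $0\le y\le y'\le1/d$. Since $m\le d$, we have $s_v\ge\int_{1/(2d)}^{1/d}\varphi_v''$. It follows that
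$$\varphi_v''(y)\le4d\,s_v\qquad\text{for }0\le y\le1/(2d).\tag{E.3}$$
Thus $g_v(t)\le4ds_v/t$ for $t\ge2d$. Splitting the integral at $2d$ gives
$$I\le s\big(\log(d/m)+3\big).\tag{E.4}$$

Euler's identity for the norm and Gaussian integration by parts give
$$F(x)=\langle\nabla F(x),x\rangle+\tfrac3d\operatorname{tr}\big(\Sigma\,\nabla^2F(x)\big).$$
Evaluate this at $W$ and take expectations. By Mecke's formula, the first term has mean $\int_0^J\mathbb Eg_\theta(t)\,dt/(t\vee m)=s+I$. The second has mean $\frac3d\mathbb E\varphi_\theta''(0)\le12s$, by (E.3). Therefore
$$\mathbb E\|Z_{(m,J]}\|\le\mathbb E\|W\|\le\mathbb EF(W)\le A:=I+13s.\tag{E.5}$$

**Step 4: choosing $T$.** Accept an index $l\in\{1,\dots,4m\}$ if $Z^l$ has no level in $(0,1]$. Each index is accepted independently with probability $1/e$. By Chebyshev's inequality, at least $m$ are accepted, except with probability at most $5/m\le\varepsilon$. Let $T$ consist of the first $m$ accepted indices.

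Given the accepted set, the chosen vectors are independent copies of $Z_{>1}$. Superposing their levels and multiplying by $m$ gives a unit-rate Poisson process on $(m,\infty)$. Their average therefore has the law of $Z_{>m}$.

Put $\Delta=\sigma m^{-1/4}\log d$. By (E.5), (A.3) and Chebyshev's inequality, with probability at least $1-2\varepsilon$ the set $T$ exists and
$$\Big\|\frac1m\sum_{l\in T}Z^l\Big\|\le A+O_\varepsilon(\Delta).\tag{E.6}$$

**Step 5: the norm of $Z=Z^0$.** Put $k=\sqrt m$. For $l\le k$, let $S_l$ be the sum of the marks with levels in $((l-1)k,lk]$. The vectors $S_l$ are iid, and
$$W=\frac1m\sum_{l\le k}S_l+Z_{(m,J]}.$$
Define
$$\Psi(x,v,t)=\mathbb E\Big\langle\nabla F\Big(\frac{x+S_2+\dots+S_k}m+Z_{(m,J]}+\frac v{t\vee m}\Big),v\Big\rangle .$$

For fixed $v$ and $t$, the variable $R=\langle\nabla F(W+v/(t\vee m)),v\rangle$ has mean $g_v(t)$ and is bounded in absolute value by $3\sigma$. The $k$ variables $\mathbb E[R\mid S_l]-\mathbb ER$ are identically distributed. They are also the projections of $R$ onto mutually orthogonal subspaces of $L^2$. Since $\mathbb E[R\mid S_1]=\Psi(S_1,v,t)$, Bessel's inequality gives
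$$\mathbb E\,|\Psi(S_1,v,t)-g_v(t)|\le3\sigma/\sqrt k.\tag{E.7}$$

Let $\mathcal F$ be generated by the points with levels at most $k$. We first drop the independent centered vector $Z_{>J}$. We then use $\|z\|\ge\langle\nabla F(W),z\rangle$ and apply Mecke's formula on $(k,J]$. This yields
$$\mathbb E[\|Z\|\mid\mathcal F]\ge\mathbb E[\langle\nabla F(W),Z_{(0,J]}\rangle\mid\mathcal F]=\sum_{\Gamma_j\le k}\frac{\Psi(S_1-\theta_j,\theta_j,\Gamma_j)}{\Gamma_j}+\int_k^J\mathbb E_\theta\Psi(S_1,\theta,t)\,\frac{dt}t .$$

With probability at least $1-\varepsilon$, no level lies in $(0,\varepsilon]$. On the remaining levels, replace each $\Psi(\cdot,v,t)$ by $g_v(t)$. By Mecke's formula and (E.7), the expected total absolute error is at most $3\sigma k^{-1/2}\log(J/\varepsilon)=O_\varepsilon(\Delta)$. By Markov's inequality, with probability at least $1-2\varepsilon$,
$$\mathbb E[\|Z\|\mid\mathcal F]\ge\sum_{1<\Gamma_j\le k}\frac{s_{\theta_j}}{\Gamma_j}+s\log\frac mk+I-O_\varepsilon(\Delta).$$

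The sum on the right has mean $s\log k$, and its variance is at most $\mathbb Es_\theta^2\le3s^2$ by (E.2). Moreover, $\operatorname{Var}(\|Z\|\mid\mathcal F)\le9\sigma^2/k$ by (A.3). Apply Chebyshev's inequality to both. With probability at least $1-4\varepsilon$,
$$\|Z\|\ge A+s(\log m-C_1)-O_\varepsilon(\Delta),\qquad C_1=16+\sqrt{3/\varepsilon}.\tag{E.8}$$

**Step 6: comparison.** Take $C_\varepsilon\ge e^{C_1}$, so that $\log m\ge C_1$. By (E.4), $A\le s(\log(d/m)+C_1)$. Substituting this lower bound for $s$ in (E.8) gives
$$A\le\frac{\log(d/m)+C_1}{\log d}\,\|Z\|+O_\varepsilon(\Delta).$$
By (A.2), $\sigma\le4\|Z\|/\varepsilon$ except with probability $\varepsilon$. Together with (E.6), this proves the proposition. $\square$

## Appendix F. From Points to Linear Subspaces

Our hard instances are easiest to describe using points and affine subspaces. Here we convert them to linear subspaces, uniformly over all seminorms.

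A *trial* in $\mathbb R^D$ consists of a query $q$, a good point $x_0$ and a finite set $\mathcal X$ of bad points. For $\kappa>0$, the trial *$\kappa$-defeats* a seminorm $N$ if
$$N(q-x)\le N(q-x_0)-\kappa\sigma(N)\quad\text{for some }x\in\mathcal X.$$

Given $U,\Lambda>0$ and an anchor $\zeta\in\mathbb R^D$, lift each point $x$ to $\hat x=(U,\Lambda\zeta+x)\in\mathbb R^{1+D}$. A seminorm on $\mathbb R^{1+D}$ *passes* the lifted trial if it puts $\hat q$ strictly closer to $\operatorname{span}(\hat x_0)$ than to $\operatorname{span}(\hat x)$ for every $x\in\mathcal X$.

**Lemma F.1.**

(i) If $\mathcal A$ is an affine subspace and $U\ge\|q\|_1+d_{\ell^1}(q,\mathcal A)$, then the $\ell^1$ distance from $(U,q)$ to $\operatorname{span}(\{U\}\times\mathcal A)$ equals $d_{\ell^1}(q,\mathcal A)$.

(ii) Suppose a random trial lies in the $\ell^1$ ball of radius $R$ and $\kappa$-defeats each seminorm of rank at most $d$ with probability at least $1-3\varepsilon$. Let $\mathcal Z$ be a finite set of at least $D/\varepsilon$ points, any $D+1$ of them affinely independent. Draw $\zeta\in\mathcal Z$ uniformly and independently of the trial. Then, for all large $\Lambda$ and all $U$, each seminorm of rank at most $d$ passes the lifted trial with probability at most $4\varepsilon$.

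*Proof.* (i) The lifted distance is clearly at most $d_{\ell^1}(q,\mathcal A)$. By duality there is $g$ with $\|g\|_\infty\le1$ that takes a constant value $c$ on $\mathcal A$ and satisfies $\langle g,q\rangle-c=d_{\ell^1}(q,\mathcal A)$. Then $|c|\le U$, and the functional $(-c/U,g)$ certifies the reverse inequality.

(ii) Identify $\mathbb R^D$ with $\{0\}\times\mathbb R^D$. If $N$ vanishes there, all the distances in question are zero and $N$ does not pass. Otherwise, normalize so that $\max_{1\le i\le D}N(e_i)=1$. Put $u=(U,\Lambda\zeta)$ and $L=4R+16R^2/\kappa$.

Suppose $D+1$ anchors had $N(u)<L$. Their differences would contain a basis of $\mathbb R^D$ on which $N<2L/\Lambda$. This contradicts the normalization once $\Lambda$ is large in terms of $\mathcal Z$ and $L$. Hence $N(u)\ge L$ with probability at least $1-\varepsilon$.

Fix such an anchor. The seminorm $\bar N(x)=\min_yN(x+yu)$ on $\mathbb R^D$ has rank at most $d$. For $q$ and $x$ in the ball,
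$$d_N(\hat q,\operatorname{span}\hat x)=\min_yN\big(q-x+y(u+x)\big).$$
Any minimizer has $|y|\le8R/L$. The minimum is therefore at least $\bar N(q-x)-(8R/L)\bar N(x)$.

For the other direction, choose $y'$ and $\alpha$ with $N(q-x+y'u)=\bar N(q-x)$ and $N(x-\alpha u)=\bar N(x)$. Then $|y'|\le4R/L$ and $|\alpha|\le1/2$. Taking $y=y'/(1+\alpha)$ shows that the minimum is at most $\bar N(q-x)+(8R/L)\bar N(x)$.

Since $\bar N(x)\le R\sigma(\bar N)$, both errors are at most $\kappa\sigma(\bar N)/2$. So $N$ cannot pass a trial that $\kappa$-defeats $\bar N$. $\square$

In the constructions below, we fill unused database slots with distinct lines in $\{0\}\times\mathbb R^D$. These are at distance at least $U$ from every lifted query, so they do not affect the gap when $U$ is large.

## Appendix G. Proof of Theorem 2.2

**Parameters.** Let $\varepsilon=\gamma/20$, and let $C=C_\varepsilon$ be the constant of Proposition 3.3. Let $m$ be the largest square not exceeding $\max(r/4,(\log n)/6)$, so that $K/40\le m\le K$. Put
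$$d=\lfloor(m/e^{C+1})^\beta\rfloor,\qquad\tau=\frac1{4\log d}.$$
For large $C_\gamma$ we have $d\ge\lfloor d_0\rfloor$. The hypothesis on $K$ gives $\log m\ge\eta(C+1)$, and hence $d\ge m$. It also gives $2C\log^2d\le m^{1/4}$.

Since $\log m-C\ge1+(\log d)/\beta$, the factor $\rho$ in Proposition 3.3 satisfies
$$\rho\le1-\frac1\beta-\frac1{2\log d}=\frac1\eta-2\tau .$$
With $\eta'=(1+\tau)\eta$, this gives $\eta'\rho\le1-\tau$.

**The trial.** Let $Z^0,\dots,Z^{4m}$ be independent copies of $Z$. Take
$$q=0,\qquad x_0=Z^0,\qquad\mathcal X=\Big\{\frac{\eta'}m\sum_{l\in T}Z^l:\ T\subset\{1,\dots,4m\},\ |T|=m\Big\}.$$
By Proposition 3.3 and (A.2), this trial $(\tau\varepsilon/4)$-defeats each seminorm of rank at most $d$ with probability at least $1-2\varepsilon$.

Let $\mathcal A\supset\mathcal X$ be the affine hull of $\eta'Z^1,\dots,\eta'Z^{4m}$. Apply Lemma 3.1 to $Z^0$. Apply Lemma 3.2 to the $D\times4m$ matrix with columns $Z^1,\dots,Z^{4m}$, noting that affine coefficients have $\ell^1$ norm at least one. With probability at least $1-2\varepsilon$,
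$$\|x_0\|_1\le D(\log D+6/\varepsilon),\qquad d_{\ell^1}(0,\mathcal A)\ge\eta'D\Big(\log\frac D{4m+\log(1/\varepsilon)}-C_0\Big).$$
Take $D=\lceil m^{C'\log d}\rceil$, with $C'$ large in terms of $\varepsilon$. These bounds then imply $d_{\ell^1}(0,\mathcal A)>\eta\|x_0\|_1$.

Choose $R$ so that the trial lies in the ball of radius $R$ with probability at least $1-\varepsilon$. Condition on this event and on the last inequality. Since $2\varepsilon/(1-3\varepsilon)\le3\varepsilon$, Lemma F.1(ii) applies to the conditioned trial.

A lifted trial contributes the line $\operatorname{span}(\hat x_0)$ to the database, together with one of the following:

- If $4m\le r$, it contributes the span of the lift of $\mathcal A$, which has dimension at most $r$.
- Otherwise, it contributes the lines $\operatorname{span}(\hat x)$ for $x\in\mathcal X$. In this case it contributes at most $16^m\le\sqrt n$ subspaces in all.

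In either case, success on $\hat q$ implies passing. For large $U$, the query has gap $\eta$ by Lemma F.1(i).

**Part (a).** Use one lifted trial. Every seminorm of rank at most $d$ succeeds with probability at most $4\varepsilon<\gamma$. Averaging over the given distribution of seminorms, and then fixing a suitable trial, proves (a).

**Part (b).** To each $P\in\mathbb R^{d\times(D+1)}$ associate the set of lifted trials that $\|P\cdot\|_1$ passes. We bound the VC dimension of this class of sets.

For $a,b\in\mathbb R^d$, the distance $d_{\ell^1}(a,\operatorname{span}b)$ is the least of $\|a\|_1$ and the numbers $\|b_ja-a_jb\|_1/|b_j|$ with $b_j\ne0$. Expand the absolute values by sign patterns, and note that $|\mathcal X|\le16^d$. Passing is then a Boolean combination of $2^{O(d)}$ polynomial inequalities of degree at most $6$ in $P$ and the lifted trial.

By [5, Theorem 2.2], a class with $p$ real parameters, defined by $s$ polynomial inequalities of degree at most $6$, has VC dimension at most $2p\log_2(48es)$. Ours therefore has VC dimension $O(d^2D)$.

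Draw $M=\lceil C''d^2D\rceil$ independent lifted trials, with $C''$ large in terms of $\varepsilon$. By the uniform convergence theorem [19], with probability at least $0.9$ the empirical frequency of every set in the class is within $\varepsilon$ of its probability. On this event, every $P$ passes at most a $5\varepsilon$ fraction of the trials. The number $M$ does not depend on $\mathcal Z$, $\Lambda$ or $U$, and we now choose these in turn.

1. Take $\mathcal Z$ so large that the $M$ anchors are distinct with probability at least $0.9$.
2. Almost surely, none of the affine subspaces $\mathcal A$ is parallel to a difference of distinct anchors. Hence, for large $\Lambda$, with probability at least $0.9$ each translated query is farther than $\eta R$ from the translated points and affine subspaces of all trials with other anchors.
3. Take $U$ large enough for Lemma F.1(i) to apply to all these distances.

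Fix an outcome in which all three events of probability $0.9$ occur, and pool the subspaces of the $M$ trials. Each of the $M$ queries has gap $\eta$.

Finally, $\log M=O_\gamma(\beta\log^2K)$, so the hypothesis gives $M\le\sqrt n/2$. The pooled database thus has at most $n$ subspaces, and every $P$ succeeds on at most a $5\varepsilon<\gamma$ fraction of the queries. $\square$

## Appendix H. Proof of Theorem 2.3

**Parameters.** Let $\varepsilon=\gamma/20$. Fix $\alpha$ with $\max(1,\beta')<\alpha<\beta$. Since $1/(\beta-1)=\eta-1$, we can fix $b$ with
$$\eta-1<b<1/(\alpha-1).$$
Fix an integer $B\ge\alpha+3$ with $(1+b)(1-2/B)>\eta$. For a large integer $m$, put
$$d=\lfloor m^\alpha\rfloor,\qquad D=m^B,\qquad k=\log m,\qquad J=d\log m,\qquad c=\frac{\log(m/k)}{\log(J/m)}.$$
Then $c\to1/(\alpha-1)>b$. All $o(1)$ terms below refer to $m\to\infty$ and are uniform in the seminorm and the weights.

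Let $\Omega$ be the set of probability vectors whose entries are positive multiples of $1/(2D)$. Then $|\Omega|\le4^D$.

Call a vector *tame* if it has at most $2m$ nonzero entries, all at most $m^3D$ in magnitude. For tame $x$, let $[x]$ be obtained by rounding each entry toward zero to a multiple of $1/m$. For other $x$, let $[x]=0$. The set $\mathcal H$ of all values of $[x]$ has size $e^{O(m\log m)}$.

For each $\omega\in\Omega$, the vector $Z_{(0,m]}$ is tame with probability $1-o(1)$. Indeed, it suffices that there be at most $2m$ levels in $(0,m]$ and none in $(0,1/m]$.

**Step 1: sparsification.** Fix $\omega\in\Omega$, and let $Y$ be a copy of $Z$, together with its points. Independently for each point at a level $t\in(m,J]$, *promote* it with probability
$$p(t)=\frac{m-k}{t\log(J/m)}$$
to a uniformly random level in $(k,m]$, keeping its mark.

The promoted points form a unit-rate Poisson process on $(k,m]$. Let $\nu$ be their number, and let $H$ be the sum of their marks divided by their new levels. A point $(t,\theta)$ contributes $c\theta/t$ to the conditional mean of $H$. Hence
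$$H\text{ has the law of }Z_{(k,m]},\qquad\mathbb E[H\mid Y]=c\,Y_{(m,J]}.\tag{H.1}$$

**Step 2: the point set.** Call $Y$ *$\omega$-regular* if
$$Y_{(0,m]}\text{ is tame},\qquad\|Y_{>J}\|_2\le D,\qquad\mathbb E[\nu\mathbf 1_{\nu>2m}\mid Y]\le1 .$$
This event has probability $1-o(1)$, because $\mathbb E\|Y_{>J}\|_2^2\le4D^2/J$ and $\mathbb E\nu\mathbf 1_{\nu>2m}=o(1)$.

For each $\omega\in\Omega$, consider the following functions of $Y$, all with values in $[-1,1]$:
$$\mathbf 1_{\rm regular},\qquad\mathbb P\big[[H]=h\mid Y\big]\ \ (h\in\mathcal H),\qquad D^{-2}\,\mathbf 1_{\rm regular}\,(Y_{>J})_i(Y_{>J})_{i'}\ \ (i,i'\le D).\tag{H.2}$$
Draw an iid sample $\mathcal Y$ of copies of $Y$. By Hoeffding's inequality and a union bound, a sample of size $e^{O(m\log m)}$ reproduces the means of all these functions to within $1/(|\mathcal H|D^6)$, with probability at least $1/2$.

Our trial has a query $q=Z$ independent of $\mathcal Y$, the good point $x_0=0$, and the bad points
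$$\mathcal X=\{h-b(Y-h'):\ h,h'\in\mathcal H,\ Y\in\mathcal Y\}.$$

Outside at most $4m$ coordinates, $Z-x$ agrees with $Z+bY$, which has the law of $(1+b)Z$. Apply the truncated bound of Lemma 3.2 to this single column, with $L=m^2$, and take a union bound over $\mathcal Y$. With probability $1-o(1)$ over $Z$ and $\mathcal Y$,
$$\|Z-x\|_1\ge(1+b)D\big(\log(D/m^2)-O(1)\big)\qquad\text{for all }x\in\mathcal X.\tag{H.3}$$

Fix a sample $\mathcal Y$ that reproduces the means of (H.2) and for which (H.3) holds with probability $1-o(1)$ over $Z$. By Lemma 3.1 and the choice of $B$, with probability at least $1-2\varepsilon$,
$$\eta\|Z\|_1\le\eta D(\log D+6/\varepsilon)<\min_{x\in\mathcal X}\|Z-x\|_1 .\tag{H.4}$$

**Step 3: every seminorm is defeated.** Let $N\ne0$ have rank at most $d$, and normalize so that $\sigma(N)=1$. The seminorm may depend on $\mathcal Y$. The integers $\lfloor DN(e_i)\rfloor+1$ sum to at most $2D$, so some $\omega\in\Omega$ has $\omega_i\ge N(e_i)/2$ for all $i$. For this $\omega$ we have $N(\theta)\le2$. Define
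$$F(x)=\mathbb EN(Z_{>m}+x),\qquad A=\mathbb EN(Z_{>k})=\mathbb EF(H).$$

We claim that some regular $Y\in\mathcal Y$ satisfies
$$F(cY_{>m})\le(1+o(1))A+o(1).\tag{H.5}$$
First note that $N(H-[H])\le1/m+(2\nu/k)\mathbf 1_{\nu>2m}$. By (H.1) and Jensen's inequality, every regular $Y$ satisfies
$$F(cY_{>m})\le\mathbb E\big[F([H])\mid Y\big]+cN(Y_{>J})+o(1).$$
We bound the sample means of the two terms on the right.

- On $\mathcal H$ we have $0\le F\le2D^2$. By (H.2), the first term has sample mean at most $\mathbb EF([H])+o(1)=A+o(1)$.
- Let $Q$ be the quadratic form in the proof of Lemma A.1. Its matrix entries are at most $d$ in magnitude. By (H.2), the sample mean of $\mathbf 1_{\rm regular}N(Y_{>J})^2$ is at most $\mathbb EQ(Y_{>J})+o(1)=o(1)$.

Both terms are nonnegative, and a $1-o(1)$ fraction of the sample is regular. Averaging over the regular elements proves (H.5).

Next we claim that
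$$F(0)\le\frac A{1+c/2}+o(1).\tag{H.6}$$
Apply the promotion to $Z$. Let $V$ be the sum over all points originally in $(m,J]$, each taken at its final level. These points form a Poisson process on $(k,J]$ of intensity at most one, so $\mathbb EN(V)\le A$. On the other hand,
$$\mathbb E[V\mid Z]=\sum_{m<\Gamma_j\le J}\big(1+c-p(\Gamma_j)\big)\theta_j/\Gamma_j,$$
where we condition on all the points of $Z$. Every coefficient is at least $1+c/2$ for large $m$. Since the marks are independent and symmetric, lowering the coefficients to $1+c/2$ cannot increase the expected seminorm. Hence $(1+c/2)\,\mathbb EN(Z_{(m,J]})\le A$, and (H.6) follows from (A.3).

Take $Y$ from (H.5). The ratio $b/c$ tends to a limit below one. By convexity, there is a constant $\kappa_0\in(0,1)$ such that
$$F(bY_{>m})\le\frac bcF(cY_{>m})+\Big(1-\frac bc\Big)F(0)\le(1-\kappa_0)A+o(1).$$

For the query $Z$, consider the bad point
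$$x=[Z_{(0,m]}]-b\big(Y-[Y_{(0,m]}]\big)\in\mathcal X.$$
By tameness and (A.3), with probability $1-o(1)$,
$$N(Z-x)\le N(Z_{>m}+bY_{>m})+o(1)\le(1-\kappa_0)A+o(1).$$

Given $Z_{(0,k]}$, the variable $N(Z)$ has mean at least $A$, because $Z_{>k}$ is symmetric. Its conditional variance is at most $9/k$. So $N(Z)\ge A-o(1)$ with probability $1-o(1)$. Combining these bounds with (A.2), the trial $(\kappa_0\varepsilon/8)$-defeats $N$ with probability at least $1-2\varepsilon$. The zero seminorm is defeated trivially.

**Step 4: the database.** Condition the query on (H.4). The trial is then bounded, and Lemma F.1(ii) applies. Take $|\mathcal Z|=\lceil D/\varepsilon\rceil$, and let the database contain the lines through the lifts of $\{0\}\cup\mathcal X$ at every anchor. The query is the lift of $Z$ at a uniformly random anchor.

For large $\Lambda$, and then large $U$, every such query has gap $\eta$ by (H.4) and Lemma F.1(i). Every seminorm of rank at most $d$ succeeds with probability at most $4\varepsilon<\gamma$.

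The database has $e^{O(m\log m)}$ lines, so we may take $m$ of order $\log n/\log\log n$. Since $\alpha>\beta'$, we have $d\ge(\log n)^{\beta'}$ for large $n$. $\square$

## References

1. J.-Y. Audibert and O. Catoni, *Robust linear least squares regression*, Ann. Statist. 39 (2011).
2. B. Brinkman and M. Charikar, *On the impossibility of dimension reduction in $\ell_1$*, J. ACM 52 (2005).
3. M. Charikar and A. Sahai, *Dimension reduction in the $\ell_1$ norm*, FOCS 2002.
4. I. Z. Emiris, V. Margonis and I. Psarros, *Near-neighbor preserving dimension reduction for doubling subsets of $\ell_1$*, arXiv:1902.08815.
5. P. W. Goldberg and M. R. Jerrum, *Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers*, Machine Learning 18 (1995).
6. P. Indyk, *Stable distributions, pseudorandom generators, embeddings, and data stream computation*, J. ACM 53 (2006).
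7. P. Indyk and A. Naor, *Nearest-neighbor-preserving embeddings*, ACM Trans. Algorithms 3 (2007).
8. K. G. Larsen and J. Nelson, *The Johnson–Lindenstrauss lemma is optimal for linear dimensionality reduction*, arXiv:1411.2404.
9. G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, 2017.
10. M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.
11. D. R. Lewis, *Finite dimensional subspaces of $L_p$*, Studia Math. 63 (1978).
12. Y. Li, D. P. Woodruff and T. Yasuda, *Exponentially improved dimensionality reduction for $\ell_1$: subspace embeddings and independence testing*, arXiv:2104.12946.
13. A. Munteanu and S. Omlor, *Turnstile $\ell_p$ leverage score sampling with applications*, arXiv:2406.00339.
14. A. Munteanu, S. Omlor and D. P. Woodruff, *Almost linear constant-factor sketching for $\ell_1$ and logistic regression*, arXiv:2304.00051.
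15. R. I. Oliveira, *The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties*, arXiv:1312.2903.
16. G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle, 1980–81.
17. C. Sohler and D. P. Woodruff, *Subspace embeddings for the $L_1$-norm with applications*, STOC 2011.
18. J. Sun, Y. Zhang and J. Wright, *Efficient point-to-subspace query in $\ell^1$ with application to robust object instance recognition*, arXiv:1208.0432.
19. V. N. Vapnik and A. Ya. Chervonenkis, *On the uniform convergence of relative frequencies of events to their probabilities*, Theory Probab. Appl. 16 (1971).
20. R. Wang and D. P. Woodruff, *Tight bounds for $\ell_p$ oblivious subspace embeddings*, arXiv:1801.04414.
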